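\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\def\CRPS{{\rm CRPS}}
\def\q{{\bf q}}

\title{A Short Proof of Mixability of the\\ Continuous Ranked Probability Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V'yugin and Trunov proved that the Continuous Ranked Probability Score ($\CRPS$)
on an interval $[a,b]$ is $\frac{2}{b-a}$-mixable, and gave an explicit rule for
aggregating distribution functions. We give a self-contained proof of this theorem,
with the same constant and the same rule, in about half a page. It consists of a
monotonicity check, one second derivative and one application of Jensen's inequality.
It needs no discretization, no form of H\"older's inequality and no prior result on
the square loss. The regret bound $\frac{b-a}{2}\ln N$ for $N$ experts follows.
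\end{abstract}

\section{Introduction}

A forecast of a real quantity, such as a temperature or an electrical load, often
takes the form of a distribution function $F$. When the quantity lies in $[a,b]$ and
its value turns out to be $y$, a standard penalty for the forecast is the Continuous
Ranked Probability Score \citep{MaW76}
\begin{equation}
\CRPS(F,y)=\int_a^b (F(u)-H(u-y))^2\,du,
\label{crps}
\end{equation}
where $H$ is the indicator of $[0,\infty)$.

Suppose that $N$ experts issue such forecasts round after round and that a learner
must merge them. \citet[Theorem~2]{VT2019} showed that (\ref{crps}) is
$\frac{2}{b-a}$-mixable and wrote the merged forecast in closed form. As a result,
the aggregating algorithm of \citet{Vov90,Vov98} never falls behind the best expert
by more than $\frac{b-a}{2}\ln N$. The purpose of this paper is to simplify the proof.

The original argument has three layers. The first is Vovk's theorem that the square
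loss is $2$-mixable, together with a formula for the merged forecast. The second is a
lemma of \citet{ABDK2017}, which passes from numbers to vectors by the generalized
H\"older inequality. The third is an approximation by step functions, with two error
estimates and a passage to the limit. \citet{VT2021} follow the same route, and so do
\citet{Dha2026} for a continuum of experts. An infinite pool of experts under $\CRPS$
was also studied by \citet{DzK2019}.

The shortest earlier proof known to us is that of \citet{KVB2019}, who treat general
integral losses. They replace the last two layers by a continuous H\"older inequality
on a product of measure spaces. That inequality, the mixability of the square loss and
the formula for the merged forecast are all quoted there from other sources.

Our proof quotes none of them. We work with the exponential of the learner's excess
loss, averaged over the experts. At a fixed threshold $u$, the aggregation rule says
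exactly that this average is the same for $H(u-y)=0$ and for $H(u-y)=1$. So it is enough
to bound a single convex combination of the two cases, and one second derivative does
this. The existence of a good forecast and the validity of the formula are thus settled
together. Since the bound is the constant $1$, it passes through the integral over $u$
by convexity of the exponential.

The ingredients are classical, and our contribution is the short route through them.
The scalar inequality $\psi\le1$ proved below is equivalent to the lemma of
\citet{Hoe63} for a Bernoulli variable. Its use for the square loss, with the learner's
own forecast as the weight in the convex combination, comes from defensive forecasting
(\citealt[Lemma~2]{Vov2007}; see also \citealt{PeR2025}). Vovk obtains the forecast
there from a minimax theorem, and \citet{CKZV2010} relate that method to the aggregating
algorithm. We prove the inequality by verifying the known log-concavity of a mixture of
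two normal densities whose means are two standard deviations apart (see, e.g.,
\citealt[Appendix~A.2]{DGWR2021}). Finally, normalizing and then using convexity is the
device behind the textbook proof of H\"older's inequality. Here the learner's loss
supplies the normalization.

Section~\ref{prelim} contains the definitions. Section~\ref{main} contains the proof
and the resulting regret bound.

\section{Preliminaries}\label{prelim}

Only the definition of mixability is needed for the main proof. The rest of this
section serves the regret bound.

\subsection{Online learning}

Fix a set $\Gamma$ of forecasts, a set $\Omega$ of outcomes and a real-valued loss
function $\lambda$ on $\Gamma\times\Omega$. In round $t$ the experts $i=1,\dots,N$
announce $f_{i,t}\in\Gamma$, the learner answers with $f_t\in\Gamma$, and then
$y_t\in\Omega$ becomes known. Nothing is assumed about the origin of the outcomes. Put
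$$
L_T=\sum_{t=1}^T\lambda(f_t,y_t),\qquad L^i_T=\sum_{t=1}^T\lambda(f_{i,t},y_t).
$$
The regret after $T$ rounds is $L_T-\min_i L^i_T$.

\subsection{Aggregating Algorithm (AA)}

Let $\eta>0$. Following \citet{Vov98}, we call $\lambda$ $\eta$-mixable if for all
$c_1,\dots,c_N\in\Gamma$ and every probability vector $\q=(q_1,\dots,q_N)$ some
$f\in\Gamma$ satisfies
\begin{equation}
\sum_{i=1}^N q_i\,e^{\eta(\lambda(f,y)-\lambda(c_i,y))}\le 1
\quad\mbox{for all }y\in\Omega.
\label{mix}
\end{equation}
This is a rearrangement of the usual condition
$\lambda(f,y)\le-\frac1\eta\ln\sum_i q_ie^{-\eta\lambda(c_i,y)}$.

AA keeps the weights $w_{i,t}=\frac1N e^{-\eta L^i_{t-1}}$, with sum $W_t$. In round $t$
it plays a forecast $f_t$ that satisfies (\ref{mix}) for $c_i=f_{i,t}$ and
$q_i=w_{i,t}/W_t$.

{\bf Regret of AA.} At $y=y_t$, inequality (\ref{mix}) reads
$W_{t+1}\le W_te^{-\eta\lambda(f_t,y_t)}$. Since $W_1=1$, we get
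$\frac1N e^{-\eta L^i_T}\le W_{T+1}\le e^{-\eta L_T}$, that is,
\begin{equation}
L_T\le L^i_T+\frac{\ln N}{\eta}\quad\mbox{for all }i\mbox{ and }T.
\label{regret}
\end{equation}

\section{Aggregation of probability forecasts}\label{main}

\subsection{$\CRPS$ loss function}

From now on $\Omega=[a,b]$ with $a<b$, and the loss is (\ref{crps}). The set $\Gamma$
consists of the distribution functions on $[a,b]$, by which we mean the non-decreasing
functions $F$ with $F(a)=0$ and $F(b)=1$ that are continuous from one fixed
side.\footnote{\citet{VT2019} take the left side and \citet{VT2021} take the right.
The proof covers both conventions.}

\begin{theorem}[\citealt{VT2019}]\label{thm-mix}
The loss function $\CRPS$ is $\frac{2}{b-a}$-mixable. More precisely, for any
$F_1,\dots,F_N\in\Gamma$ and any probability vector $\q$, the function
\begin{equation}
F(u)=\frac12-\frac14\ln
\frac{\sum_{i=1}^N q_i e^{-2F_i(u)^2}}{\sum_{i=1}^N q_i e^{-2(1-F_i(u))^2}}
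\label{rule}
\end{equation}
belongs to $\Gamma$, and for every $y\in[a,b]$
$$
\sum_{i=1}^N q_i\,e^{\frac{2}{b-a}(\CRPS(F,y)-\CRPS(F_i,y))}\le 1 .
$$
\end{theorem}
{\it Proof}. {\bf Step 1.} The numerator in (\ref{rule}) is non-increasing in $u$ and
the denominator is non-decreasing. Their ratio is $e^2$ at $a$ and $e^{-2}$ at $b$.
So $F$ is non-decreasing, $F(a)=0$ and $F(b)=1$. It inherits one-sided continuity from
the $F_i$, and hence $F\in\Gamma$.

{\bf Step 2.} Fix $u$ and write $f=F(u)\in[0,1]$. We claim that
\begin{equation}
S(u,\omega):=\sum_{i=1}^N q_i\,e^{2(F(u)-\omega)^2-2(F_i(u)-\omega)^2}\le1
\quad\mbox{for }\omega\in\{0,1\}.
\label{point}
\end{equation}
The ratio in (\ref{rule}) equals $e^{2-4f}=e^{2(1-f)^2-2f^2}$, which means that
$S(u,0)=S(u,1)$. Both are therefore equal to
$(1-f)S(u,0)+fS(u,1)=\sum_i q_i\psi(F_i(u))$, where
$$
\psi(x)=(1-f)\,e^{2f^2-2x^2}+f\,e^{2(1-f)^2-2(1-x)^2}>0 .
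$$
We have $\psi(f)=1$ and $\psi'(f)=-4f(1-f)+4f(1-f)=0$. The function
$g(x)=e^{2x^2-2x}\psi(x)$ is a linear combination of $e^{-2x}$ and $e^{2x}$.
Thus $g''=4g$ and
$$
(\ln\psi)''=(\ln g)''-4=-(g'/g)^2\le0 .
$$
So $\ln\psi$ is concave and has its maximum at $f$. This gives $\psi\le1$, and
(\ref{point}) follows.

{\bf Step 3.} Fix $y$. For each $i$, the exponent in the theorem is the mean over
$u\in[a,b]$ of the exponent in (\ref{point}) at $\omega=H(u-y)$, a bounded measurable
function of $u$. Jensen's inequality for the exponential, applied to each term, gives
$$
\sum_{i=1}^N q_i\,e^{\frac{2}{b-a}(\CRPS(F,y)-\CRPS(F_i,y))}
\le\frac1{b-a}\int_a^b S(u,H(u-y))\,du\le1 .\qquad\mbox{QED}
$$

With the rule (\ref{rule}), AA takes the following form.

\medskip
{\bf Protocol 1}

{\small
\medskip\hrule\hrule\medskip

\noindent Start from $w_{1,1}=\dots=w_{N,1}=\frac1N$.

\medskip
\noindent{\bf FOR} $t=1,\dots,T$
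\begin{enumerate}
\item Read the distribution functions $F_{1,t},\dots,F_{N,t}$.
\item Output the function $F_t$ given by (\ref{rule}) for $F_i=F_{i,t}$ and
$q_i=w_{i,t}/\sum_j w_{j,t}$.
\item Read $y_t$ and set $w_{i,t+1}=w_{i,t}e^{-\frac{2}{b-a}\CRPS(F_{i,t},y_t)}$
for every $i$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\hrule\medskip
}

\begin{theorem}[\citealt{VT2019}]\label{thm-regret}
In Protocol 1, for all $i$ and $T$,
$$
\sum_{t=1}^T\CRPS(F_t,y_t)\le\sum_{t=1}^T\CRPS(F_{i,t},y_t)+\frac{b-a}{2}\ln N .
$$
\end{theorem}
{\it Proof}. By Theorem~\ref{thm-mix}, inequality (\ref{regret}) holds with
$\eta=\frac2{b-a}$.~QED

\subsection{Extensions}

The same proof covers the later generalizations of Theorem~\ref{thm-mix}.

{\bf Weighted scores and distributions as outcomes} \citep{KVB2019}.
The exponent in (\ref{point}) is affine in $\omega$. Hence $S(u,\cdot)$ is convex and
(\ref{point}) holds for all $\omega\in[0,1]$. In Step~3 we may then replace $H(u-y)$ by
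any Borel function $G$ with values in $[0,1]$, and $du/(b-a)$ by any Borel probability
measure $\mu$ on $[a,b]$. So the loss $\int(F-G)^2d\mu$ is $2$-mixable, with the same
rule (\ref{rule}).

{\bf Infinitely many experts} (cf.\ \citealt{Dha2026}).
Let $\q$ be a probability measure on a measurable space of experts $\theta$, and let
$F_\theta(u)$ be jointly measurable. The sums over $i$ become integrals. One-sided
continuity in Step~1 follows from bounded convergence, Step~2 is unchanged, and
Tonelli's theorem exchanges the two integrals in Step~3.

\section{Conclusion}

We have proved the theorem of V'yugin and Trunov, with its constant and its explicit
forecast, directly from the definition of mixability. The rule (\ref{rule}) equalizes
the two possible outcomes at every threshold, log-concavity bounds their common value
by $1$, and Jensen's inequality carries this bound over to the integral. The proof also
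shows where the constant $2$ enters. The two terms of $\psi$ are multiples of normal
densities with means $0$ and $1$ and standard deviation $\frac12$, and for this value
the constant terms in $(\ln\psi)''$ cancel exactly.

\end{document}
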